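# Exact Closures of the Effective Action for Diffusions with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyink's variational estimator for a nonlinear stochastic system is computed in practice from a moment closure of the effective action. We ask when such a closure can be exact. We allow any finite system of ordinary differential equations, with any boundary conditions, and we consider autonomous diffusions on $\mathbb R^d$ with constant nondegenerate noise, under growth and moment conditions. For polynomial drift, the effective action of the full state has an exact closure if and only if the system is a *cascade*, in which one linear system forces another through terms of degree at most two. In the same class, the optimal smoother of a fully observed state has an exact closure only for affine drift. For smooth drift, a closure of the effective action valid for all admissible initial laws exists if and only if the process is a Doob transform of a cascade with a linear-quadratic potential, by a function whose derivatives in the forced variables span a finite-dimensional space. The proofs rest on a normal form which extends that of Yau and Hu, for estimation algebras of maximal rank, to a class of infinite-dimensional algebras.

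## Introduction

Suppose that a history $X(t)\in\mathbb R^d$, $0\le t\le T$, is generated by
$$dX=f(X)\,dt+(2D)^{1/2}dW \tag{1}$$
and that a record $r(t)$ of it is available, corrupted by white noise with positive definite covariance $R$. Eyink [1] compares two estimates of the history. Both can be expressed through the weighted mean
$$x[t;h]=\frac{E[Z_T\,X(t)]}{E[Z_T]},\qquad Z_t=\exp\int_0^t\big[U(X(s))+h(s)\cdot X(s)\big]\,ds. \tag{2}$$
With $U(x)=-\frac12x^\top R^{-1}x$ and $h=R^{-1}r$, this is the conditional mean, the optimal smoother of Kushner, Stratonovich and Pardoux (KSP). With $U=0$, it is the gradient of the cumulant generating functional $\log E[Z_T]$, whose Legendre transform is the *effective action* $\Gamma[x]$. The relation $x=x[h]$ is then the equation of motion $\delta\Gamma/\delta x=h$. Its solution with $h=R^{-1}(r-x)$ is the variational, or mean-field, estimator of [1,2].

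Either estimate requires a forward and a backward partial differential equation on the state space. The Rayleigh–Ritz method of [1] replaces them by a finite system
$$\dot\mu=V(\mu,h(t),t),\qquad x(t)=\xi(\mu(t),t). \tag{3}$$
Here $\mu$ collects some moments, prescribed at the initial time, and their adjoint variables, prescribed at the final time. The variational estimator is recommended in [1] because it lends itself to simpler closures than the optimal one. This raises a question: for which dynamics can a system (3) reproduce the effective action with no error at all?

The corresponding question for recursive filters has a long history. Beneš [3] found nonlinear systems with finite-dimensional filters. Brockett, Clark and Mitter [4,5] connected such filters with finite dimensionality of the *estimation algebra*, the Lie algebra generated by the operators in the Zakai equation. The connection was used in [6] to prove that the cubic sensor has no finite-dimensional filter. Finite-dimensional estimation algebras of maximal rank were classified by Yau and Hu [7], who showed that the drift must be an affine field plus a gradient. For recent work on lower rank see [8,9], and for a realization problem in quantum filtering see [10].

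This theory does not decide our question. A closure is a boundary-value problem, which need not be solvable recursively, and it can be exact when the Lie algebra is infinite-dimensional. An example is
$$dw=-w\,dt+dW_1,\qquad dy=(w^2-y)\,dt+dW_2. \tag{4}$$
Here $(w,w^2,y)$ is an affine process, so its Laplace functional is determined by Riccati equations [11,12]. Related systems, with only $w$ observed, occur in the work of Marcus and Willsky [13]. The solvability of such examples is thus known. We are not aware of any result in the converse direction.

The purpose of this paper is to prove that, for additive nondegenerate noise and under the hypothesis (H) below, the mechanism in (4) is the only one, up to a Doob transform. For polynomial drift we obtain a necessary and sufficient condition that does not depend on the initial law. It shows that the variational estimator closes exactly for strictly more systems than the fully observed KSP smoother. It also excludes every nonzero quadratic nonlinearity that conserves energy. For general smooth drift we characterize the systems with one closure valid for all admissible initial laws.

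The paper has two parts. In Part I we state the results and show that an exact closure bounds the number of independent *functions* in the Lie algebra, although it does not bound the algebra itself. We then classify all generators with that property. In Part II we construct the closures, complete the classification, and give examples. Two analytic arguments are placed in Appendices.

## I. Necessary Conditions for Exact Closure

### I.1. Definitions and Statement of Results

Throughout, $D$ is constant and positive definite. After a linear change of coordinates, $2D$ is the identity. Let $\mathcal O$ be the class of smooth functions on $\mathbb R^d$ which, together with each of their derivatives, are polynomially bounded.

A *control* is a piecewise continuous function $h:[0,T]\to\mathbb R^d$, and $\|h\|$ is its supremum norm. An initial law is *admissible* if it has moments of all orders and
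$$E\exp\Big(4\delta\int_0^T|X(t)|\,dt\Big)<\infty$$
for some $\delta>0$. We call such a $\delta$ a *radius* of the law. Our standing hypothesis is the following.

**(H)** *The components of $f$ belong to $\mathcal O$, and the solution of (1) does not explode. For every $p$, the quantity $\sup_{t\le T}E_x|X(t)|^p$ is polynomially bounded in the initial point $x$. Every point mass is admissible.*

The potential in (2) is either $U=0$, the *variational case*, or $U=-\frac12x^\top R^{-1}x$, the *KSP case*.

An *exact closure of order $N$* for an admissible law is a system (3), with $\mu$ in an open subset of $\mathbb R^N$ and with $V,\xi$ of class $C^1$, that has the following property. For some radius $\delta$ and every control with $\|h\|<\delta$, there is a solution $\mu$ on $[0,T]$ such that $\xi(\mu(t),t)=x[t;h]$. The closure is *universal* if the same $V,\xi$ serve for every admissible law and every radius of it.

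Nothing is assumed about how the solution $\mu$ is selected. Thus the definition covers any Rayleigh–Ritz scheme of the form (3), whatever its trial functions and boundary conditions.

A *cascade* is a drift which, for some splitting $x=(w,y)$, has the form
$$f_0(w,y)=\big(a+Aw,\ By+b(w)\big), \tag{5}$$
where $b$ is a polynomial of degree at most two. Either group of variables may be absent. Equivalently, $f_0$ has degree at most two and there is a subspace $K$, the $y$-directions, with two properties. The linear part of $f_0$ maps $K$ into $K$. The quadratic part takes values in $K$ and is unchanged by translations along $K$. Any complement of $K$ can serve as the $w$-space, and we take the orthogonal one.

With a cascade we associate the operators
$$\mathcal L_c=\tfrac12\Delta+f_0\cdot\nabla+q(w)+c\cdot y, \tag{6}$$
where $q$ is a polynomial of degree at most two and $c$ is a constant vector.

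**Theorem 1.** *Let $f$ be a polynomial satisfying (H). In the variational case the following are equivalent:*

*(a) there is an exact closure for some admissible initial law;*

*(b) there is a universal exact closure;*

*(c) $f$ is a cascade.*

*In the KSP case, (a) and (b) are each equivalent to $f$ being affine.*

**Theorem 2.** *Assume (H), and consider the variational case. If there is an exact closure for some admissible initial law, then*
$$f=f_0+\nabla\log\psi,\qquad \mathcal L_c\psi=0, \tag{7}$$
*for an operator (6) and a smooth $\psi>0$. A universal exact closure exists if and only if there is a representation (7) in which the derivatives $\partial_y^\alpha\psi$, of all orders, span a finite-dimensional space.*

### I.2. The Rank Condition

Put
$$\mathcal L=\tfrac12\Delta+f\cdot\nabla+U.$$
In the Lie algebra generated by $\mathcal L$ and the multiplication operators $x_1,\dots,x_d$, let $\mathcal I$ be the ideal generated by the $x_i$. It is spanned by the brackets
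$$[e_1,[e_2,\dots[e_k,x_i]\dots]],\qquad k\ge0,\quad e_j\in\{\mathcal L,x_1,\dots,x_d\}. \tag{8}$$
In the KSP case, $\mathbb R\mathcal L+\mathcal I$ is the adjoint of the estimation algebra. Let $\mathcal F$ be the space of multiplication operators in $\mathcal I$. It contains all affine functions, since $[[\mathcal L,x_1],x_1]=1$. We write $g\mathbf 1$ for the result of applying an operator $g$ to the constant function.

The link between $\mathcal I$ and closures is that each element of $\mathcal I$ can be simulated by a *linear* functional of the path over a short window.

**Lemma 1.** *Let $g_1,\dots,g_m\in\mathcal I$ and $\delta>0$. There is $\tau>0$ with the following property. For each window $[t_0,t_1]\subset[0,T]$ of length $2\tau\epsilon$, there is a control $h$ supported in the window, with $\|h\|\le\delta/2$, and there are step functions $a_i^-$, $a_i^+$ supported in its first and second halves, such that for every admissible law with radius $\delta$,*
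$$\begin{aligned}E[Z_{t_1}]&=\rho(\mathbf 1)+O(\epsilon),\\ E[Z_{t_1}Y_i^\pm]&=\rho(g_i\mathbf 1)+O(\epsilon),\\ E[Z_{t_1}Y_i^-Y_j^+]&=\rho(g_ig_j\mathbf 1)+O(\epsilon).\end{aligned} \tag{9}$$
*Here $Y_i^\pm=\int a_i^\pm\cdot X\,dt$ and $\rho(\varphi)=E[Z_{t_0}\varphi(X(t_0))]$. The errors are uniform in $t_0$.*

The proof is given in Appendix 1.

**Proposition 1.** *Assume (H). If there is an exact closure of order $N$ for some admissible law, then $\dim\mathcal F\le N+1$. If $U=0$ and the closure is universal, then $\dim(\mathcal I\mathbf 1)\le N+1$.*

*Proof.* Fix a time $s$, the control on $[s,T]$, and step functions $a_1,\dots,a_{N+1}$ supported in $[s,T]$. Along solutions of (3), the vector
$$\Big(\int a_j(t)\cdot x(t)\,dt\Big)_{j=1}^{N+1} \tag{10}$$
is a $C^1$ function of $\mu(s)$, defined on an open subset of $\mathbb R^N$. Its values therefore lie in a null set of $\mathbb R^{N+1}$.

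Suppose that $1,g_1,\dots,g_{N+1}\in\mathcal F$ are linearly independent. Apply Lemma 1 with $t_1=T$. Take for $s$ the midpoint of the window, and take $a_j=a_j^+$. Replacing $h$ by $h+\sum_i\lambda_ia_i^-$, for small $\lambda$, does not change the control after $s$.

By (2), the Jacobian of (10) at $\lambda=0$ is the matrix of covariances of $Y_i^-$ and $Y_j^+$ under the weight $Z_T$. By (9), it converges as $\epsilon\to0$ to the covariance matrix of the $g_i(X(T))$ under the weight with $h=0$. That matrix is positive definite, because the law of $X(T)$ has full support. For small $\epsilon$ the vectors (10) thus fill an open set, which is a contradiction.

For the second assertion, suppose that $\mathbf 1,g_1\mathbf 1,\dots,g_{N+1}\mathbf 1$ are independent. Choose $N+2$ points $x^k$ at which the vectors $(g_j\mathbf 1(x^k))_j$ are affinely independent. A common radius of these point masses is also a radius of all their mixtures.

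Apply Lemma 1 with $t_0=0$, and take $s=0$, $a_j=a_j^-$. Since $U=0$, we have $Z_{t_1}=Z_T$. By (9), the vectors (10) belonging to the $N+2$ initial points are affinely independent for small $\epsilon$. As the initial law ranges over their mixtures, (10) fills the simplex with these vertices. This is again a contradiction. ∎

### I.3. The Normal Form

The next result is purely algebraic and needs no growth conditions. A *gauge transformation* replaces $\mathcal L$ by $e^{\phi}\mathcal Le^{-\phi}$, with $\phi$ smooth and real. It changes $f$ to $f-\nabla\phi$, conjugates $\mathcal I$, and leaves $\mathcal F$ unchanged.

**Theorem 3.** *Let $f$ and $U$ be arbitrary smooth real coefficients on $\mathbb R^d$. Then $\mathcal F$ is finite-dimensional if and only if $\mathcal L$ is gauge equivalent to an operator (6).*

The first three steps below adapt tools from the finite-dimensional theory. They are Ocone's degree bound [14], Wong's matrix $\omega$ [15], the use of an Euler operator to make $\omega$ affine [16], and the Hessian non-decomposition theorem of Yau, Wu and Wong [17]. We give short proofs under our weaker hypothesis. The last three steps deal with the quadratic terms of the drift, which can survive here because operators of unbounded order are permitted.

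*Proof of necessity.* Write
$$\mathcal L=\tfrac12\sum_iD_i^2+\Phi,\qquad D_i=\partial_i+f_i,\qquad \Phi=U-\tfrac12(|f|^2+\nabla\cdot f).$$
Then $D_i=[\mathcal L,x_i]\in\mathcal I$, and $\omega_{ij}=[D_i,D_j]=\partial_if_j-\partial_jf_i$ belongs to $\mathcal F$. For $g,g'\in\mathcal F$,
$$[D_i,g]=\partial_ig\in\mathcal F,\qquad [[\mathcal L,g],g']=\nabla g\cdot\nabla g'\in\mathcal F. \tag{11}$$

*Step 1: the functions.* If $\lambda\in\mathbb C^d$ is a joint eigenvalue of the $\partial_i$ on the complexification of $\mathcal F$, then $e^{\lambda\cdot x}$ lies in that space, and so does its conjugate. By (11), the sum of two joint eigenvalues $\lambda,\lambda'$ with $\lambda\cdot\lambda'\ne0$ is again one. A nonzero real or purely imaginary eigenvalue could therefore be doubled indefinitely, which is impossible. Any other nonzero eigenvalue would give the nonzero real eigenvalue $\lambda+\bar\lambda$. Hence the $\partial_i$ are nilpotent on $\mathcal F$, and $\mathcal F$ consists of polynomials. If $g$ has the maximal degree $k$, then $|\nabla g|^2$ has degree $2k-2$, so $k\le2$.

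By (11), the symmetric matrices $S$ with $x^\top Sx\in\mathcal F$ are closed under $SS'+S'S$. Let $\Sigma$ be the sum of the squares of a basis of them. Each such $S$ vanishes on $\ker\Sigma$. The orthogonal projection on the range of $\Sigma$ is a polynomial in $\Sigma$ without constant term. We thus obtain an orthogonal splitting $x=(u,v)$ for which $|u|^2\in\mathcal F$ and
$$\text{every element of }\mathcal F\text{ is a quadratic form in }u\text{ plus an affine function.} \tag{12}$$
Indices $a,b,c$ will refer to $u$, and $\alpha,\beta$ to $v$.

*Step 2: the gauge.* Make the gauge transformation with
$$\phi(u,v)=\int_0^1u\cdot f_u(su,v)\,ds+\int_0^1v\cdot f_v(0,sv)\,ds.$$
Afterwards $u\cdot f_u=0$ and $v\cdot f_v(0,v)=0$. In particular $f_u(0,v)=0$. The Euler operator $\Theta=u\cdot\partial_u$ now differs from $[\mathcal L,|u|^2/2]$ by a constant, so it lies in $\mathcal I$. Therefore $\mathcal F$ contains
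$$[\Theta,D_a]+D_a=(\Theta+1)f_a,\qquad [\Theta,D_\alpha]=\Theta f_\alpha.$$
These functions vanish at $u=0$. By (12), each is the sum of a linear and a quadratic form in $u$. Integrating along rays in $u$ gives
$$f_u=A_1u+P(u),\qquad f_v=f_v(0,v)+Cu+Q(u), \tag{13}$$
where the components of $P$ and $Q$ are quadratic forms belonging to $\mathcal F$. The entries $\omega_{\alpha\beta}$ depend only on $v$, so they are affine by (12). Thus all entries of $\omega$ are affine.

*Step 3: the field $f_v(0,v)$ is linear.* Since $\omega$ is affine,
$$[\mathcal L,D_j]=\sum_i\omega_{ij}D_i-\partial_j\Phi+\text{const},$$
and a further commutator gives
$$[[\mathcal L,D_j],D_k]+\sum_i(\partial_k\omega_{ij})D_i=(\omega^\top\omega+\nabla^2\Phi)_{jk}\in\mathcal F. \tag{14}$$
Hence $\Phi$ is a polynomial of degree at most four.

Let $-p(v)$ be the homogeneous quartic part of $\Phi(0,v)$, and let $\sigma(v)$ be the linear part of the antisymmetric matrix $(\omega_{\alpha\beta})$. At $u=0$, the entries $\omega_{a\alpha}$ are constant and the elements of $\mathcal F$ are affine. The quadratic terms of (14) therefore give
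$$\nabla^2p=\sigma^\top\sigma.$$
In particular $12p=|\sigma v|^2\ge0$.

Let $p$ attain its maximum $M$ on the unit sphere at $e$. Then $\nabla^2p(e)e=12Me$. Also $\nabla^2p(e)\le4M$ on $e^\perp$, because $M|v|^4-p$ has a minimum at $e$. If $M>0$, then $12M$ is a simple nonzero eigenvalue of $\sigma(e)^\top\sigma(e)$. This is impossible for a real antisymmetric matrix. Hence $p=0$ and $\sigma=0$, so the $\omega_{\alpha\beta}$ are constant.

Our gauge gives $(v\cdot\partial_v+1)f_\beta(0,v)=\sum_\alpha v_\alpha\omega_{\alpha\beta}$. It follows that $f_v(0,v)=\Omega v$ for a constant matrix $\Omega$.

*Step 4: the grading.* Every $f_j$ now belongs to $\mathcal F$, so every $\partial_j$ belongs to $\mathcal I$. The potential $U$, in the present gauge, is a polynomial of degree at most four. Let $U_k$ be its part homogeneous of degree $k$ in $u$. The components of $\mathcal L$ with $[\Theta,\mathcal L_k]=k\mathcal L_k$ are
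$$\begin{aligned}
\mathcal L_{-2}&=\tfrac12\Delta_u,\\
\mathcal L_0&=A_1u\cdot\partial_u+H,\qquad H=\tfrac12\Delta_v+\Omega v\cdot\partial_v+U_0(v),\\
\mathcal L_1&=P\cdot\partial_u+Cu\cdot\partial_v+U_1,\\
\mathcal L_2&=Q\cdot\partial_v+U_2,
\end{aligned}$$
together with $U_3$ and $U_4$. Each component with $k\ne0$ is obtained from $\mathcal L$ by a polynomial in $\operatorname{ad}\Theta$ without constant term, so it lies in $\mathcal I$. Consequently $\operatorname{ad}\mathcal L_0$ also preserves $\mathcal I$.

By (12), $U_3=U_4=0$. For the same reason the cubic form $[\mathcal L_1,P_a]=P\cdot\partial_uP_a$ vanishes. Applying $P\cdot\partial_u$ to the gauge identity $u\cdot P=0$ now gives $|P|^2=0$. Thus $P=0$.

The commutators $[\partial_\alpha,\mathcal L_0]$, $[\partial_a,\mathcal L_1]$ and $[\partial_\alpha,\mathcal L_2]$ show that $\partial_\alpha U_0$, $\partial_aU_1$ and $\partial_\alpha U_2$ belong to $\mathcal F$. By (12), $U_0$ has degree at most two, and $U_1,U_2$ are affine in $v$.

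*Step 5: a commutative space of coefficients.* Let $\mathcal H=\operatorname{span}\{1,v_\alpha,\partial_\alpha\}$. Commutators of elements of $\mathcal H$ are real constants, and $[H,\mathcal H]\subset\mathcal H$. Let $\mathcal N$ be the space of symmetric matrices $\ell=(\ell_{ab})$ with entries in $\mathcal H$ such that $u^\top\ell u\in\mathcal I$. By Step 4,
$$\mathcal L_2=u^\top\ell u\ \text{ for some }\ell\in\mathcal N,\qquad \mathcal L_1=\sum_au_am_a\ \text{ with }m_a\in\mathcal H.$$
Write $\ell(u,u')=u^\top\ell u'$. For $\ell\in\mathcal N$ and a fixed vector $u'$, commuting with $u'\cdot\partial_u$ shows that $\ell(u,u')\in\mathcal I$.

We first show that the entries of a single $\ell\in\mathcal N$ commute. The commutator $[\ell(u,u),\ell(u,u')]$ is a cubic form in $u$ belonging to $\mathcal F$, so it vanishes identically. Replace $u$ by $u+tu'$ and take the coefficient of $t$. This gives $[\ell(u,u),\ell(u',u')]=0$, and the assertion follows by polarization. We can therefore compute
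$$[[\mathcal L_{-2},u^\top\ell^ku],u^\top\ell u]=4\,u^\top\ell^{k+1}u,$$
and conclude that
$$u^\top\ell^ku\in\mathcal I\qquad\text{for all }k\ge1. \tag{15}$$

Next let $n(u)=\sum_au_an_a$ be any element of $\mathcal I$ with $n_a\in\mathcal H$. Since $u^\top\ell^2u=\sum_b\ell(u,e_b)^2$, we find
$$[[u^\top\ell^2u,n(u)],n(u)]=2\sum_b[\ell(u,e_b),n(u)]^2.$$
This is a quartic form in $\mathcal F$, so each square vanishes. The array $[\ell_{ab},n_c]$ is thus antisymmetric in $a,c$. It is also symmetric in $a,b$, and an array with both symmetries is zero.

Let $\Lambda\subset\mathcal H$ be spanned by $1$ and the entries of all $\ell\in\mathcal N$. Taking $n(u)=\ell'(u,u')$ with $\ell'\in\mathcal N$ shows that $\Lambda$ is commutative. Taking $n=\mathcal L_1$ shows that $\Lambda$ commutes with $\mathcal L_1$. Finally,
$$[\mathcal L_0,u^\top\ell u]=u^\top\big([H,\ell]+A_1^\top\ell+\ell A_1\big)u\in\mathcal I,$$
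so $[H,\ell_{ab}]\in\Lambda$. Altogether,
$$[\mathcal L,\Lambda]=[H,\Lambda]\subset\Lambda. \tag{16}$$

*Step 6: the forced variables.* If a function $g$ lies in $\Lambda$, then $|\nabla g|^2=[[H,g],g]=0$ by (16) and commutativity. Hence $\Lambda$ is spanned by $1$ and operators
$$k\cdot\partial_v+(Gk)\cdot v,\qquad k\in K,$$
where $K$ is a subspace of the $v$-space and $G$ is linear on $K$. Commutativity gives $k\cdot Gk'=k'\cdot Gk$, so $G$ extends to a symmetric matrix.

Let $y$ be coordinates on $K$, and $w$ coordinates on its orthogonal complement in $\mathbb R^d$, which includes the variables $u$. The gauge transformation with $\phi=\frac12v^\top Gv$ turns $\Lambda$ into $\operatorname{span}\{1,\partial_y\}$. The operator $\mathcal L$ now has a potential $U$ of degree at most two and a drift $Mx+Q(u)$, where $M$ is a constant matrix and $Q$ takes values in $K$. For $k\in K$, (16) says that
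$$[\mathcal L,k\cdot\nabla]=-(Mk)\cdot\nabla-k\cdot\nabla U\in\Lambda.$$
Thus $MK\subset K$ and $U=q(w)+c\cdot y$. This is the form (6).

*Proof of sufficiency.* Write $\eta=\partial_y$. Let $\mathcal S$ be spanned by the products of at most two factors chosen from the components of $w$ and $\partial_w$, including the empty product. It is a finite-dimensional Lie algebra. It contains the $b_\alpha(w)$ and
$$s_0=\tfrac12\Delta_w+(a+Aw)\cdot\partial_w+q(w).$$
For $s\in\mathcal S$,
$$\begin{gathered}[\mathcal L_c,s]=[s_0,s]+\sum_\alpha[b_\alpha,s]\,\eta_\alpha,\\ [\mathcal L_c,\eta]=-B^\top\eta-c,\qquad [\mathcal L_c,y]=\eta+By+b(w).\end{gathered} \tag{17}$$
Hence $\operatorname{span}\{y_\alpha\}+\mathcal S\cdot\mathbb R[\eta]$ is stable under commutators with $\mathcal L_c$ and the $x_i$. It therefore contains $\mathcal I$. Its multiplication operators are polynomials of degree at most two. ∎

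We record three properties of $\mathcal N$ in the gauge of Step 6.

* **(N1)** The entries of each $\ell\in\mathcal N$ are affine functions of $\eta$. Taken over all $\ell$, and together with $1$, they span all such functions.
* **(N2)** The constant matrices $\partial\ell/\partial\eta_\alpha$ belong to $\mathcal N$. This follows by commuting with $y_\alpha$.
* **(N3)** Every entry of every power $\ell^k$ belongs to $\mathcal I$. This follows by commuting (15) twice with $\partial_u$.

If $K\ne0$, then some $\ell$ is not constant. Its powers have unbounded order, because a nonzero real symmetric matrix is not nilpotent. Thus, when $\mathcal I$ itself is finite-dimensional, $K=0$ and $f$ is an affine field plus a gradient. This recovers the form of the drift found in [7].

## II. Construction and Classification of Exact Closures

### II.1. The Closure Equations

We prove here the "if" part of Theorem 2. Assume (H) and (7). Suppose that the ideal
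$$J=\{p\in\mathbb R[\eta]:p(\partial_y)\psi=0\} \tag{18}$$
has finite codimension $\nu$. This is the same as saying that the $y$-derivatives of $\psi$ span a space of dimension $\nu$. The calculations of this subsection are to be read order by order in $h$. Appendix 2 justifies them and proves convergence.

For a differential operator $g$ with polynomial coefficients, put $\hat g=\psi^{-1}g\psi$. Its coefficients lie in $\mathcal O$, because $\nabla\log\psi=f-f_0$. By (7), $\hat{\mathcal L}_c=\mathcal L$. Let $\mathcal A_t$ solve the backward equation
$$(\partial_t+\mathcal L+h\cdot x)\mathcal A_t=0,\qquad \mathcal A_T=\mathbf 1, \tag{19}$$
and define
$$\langle g\rangle_t=E\big[Z_t\,(\hat g\mathcal A_t)(X(t))\big]\big/E[Z_T].$$
The Markov property gives $\langle x\rangle_t=x[t;h]$. Itô's formula gives the Euclidean form of Ehrenfest's equation,
$$\frac{d}{dt}\langle g_t\rangle_t=\langle\mathcal Dg_t\rangle_t,\qquad \mathcal Dg=\dot g+[\mathcal L_c+h\cdot x,\,g]. \tag{20}$$

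Write $h=(h_w,h_y)$, and introduce $\zeta=\eta-\theta(t)$, where
$$\dot\theta=-B^\top\theta-h_y,\qquad\theta(T)=0. \tag{21}$$
By (17), $\mathcal D\zeta=-B^\top\zeta-c$. Hence, for a polynomial $p$,
$$\mathcal D\,p(\zeta)=(\mathcal Bp)(\zeta),\qquad (\mathcal Bp)(\zeta):=-(B^\top\zeta+c)\cdot\nabla p(\zeta).$$
The operator $\mathcal B$ does not raise degrees. It preserves $J$, since $(\mathcal Bp)(\eta)=[\mathcal L_c,p(\eta)]$ and $\mathcal L_c\psi=0$.

We claim that $\widehat{p(\zeta)}\mathcal A_t=0$ for all $p\in J$. Fix $t_1$ and put $p_t=e^{(t_1-t)\mathcal B}p\in J$. Then $\mathcal D\,p_t(\zeta)=0$, so $\widehat{p_t(\zeta)}\mathcal A_t$ solves the differential equation in (19). Its final value is $\psi^{-1}p_T(\eta)\psi=0$. By uniqueness it vanishes at $t_1$, as claimed.

Consequently $\langle s\,p(\zeta)\rangle$, for $s\in\mathcal S$, depends on $p$ only modulo $J$. Equations (17) and (20) give
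$$\begin{aligned}
\frac d{dt}\langle s\,p(\zeta)\rangle&=\big\langle[s_0+h_w\cdot w,s]\,p(\zeta)\big\rangle+\sum_\alpha\big\langle[b_\alpha,s](\zeta_\alpha+\theta_\alpha)\,p(\zeta)\big\rangle+\big\langle s\,(\mathcal Bp)(\zeta)\big\rangle,\\
\frac d{dt}\langle y\rangle&=B\langle y\rangle+\langle b(w)+\zeta+\theta\rangle.
\end{aligned} \tag{22}$$
Let $s$ and $p$ run through bases of $\mathcal S$ and $\mathbb R[\eta]/J$. Then (21) and (22) form a closed polynomial system (3), which does not involve the initial law. The output $\langle x\rangle$ is a linear function of its variables. Its order is
$$N=2\dim y+(n+1)(2n+1)\,\nu,\qquad n=\dim w.$$

The same construction applies in the KSP case when $f$ is affine. Then $\mathcal L$ is itself of the form (6), with no $y$-variables and with $q=U$. We take $\hat g=g$, and (20) closes on $\mathcal S$. The equation $\mathcal L_c\psi=0$ is not needed here, because the variables $\zeta$ are absent.

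### II.2. Universal Closures

We now complete the proof of Theorem 2. If there is an exact closure for one admissible law, then Proposition 1 and Theorem 3 give
$$\mathcal L=\psi^{-1}\mathcal L_c\psi$$
for some smooth $\psi>0$. Comparing drifts, and applying both sides to $\mathbf 1$, we obtain
$$f=f_0+\nabla\log\psi,\qquad\mathcal L_c\psi=U\psi. \tag{23}$$
For $U=0$ this is (7).

Suppose further that the closure is universal. Use the gauge of Step 6, in which the ideal is $\mathcal I_c=\psi\mathcal I\psi^{-1}$. By Proposition 1, the space $\mathcal I_c\psi=\psi\,\mathcal I\mathbf 1$ is finite-dimensional. Let $\mathcal Z$ be the set of complex zeros of the ideal (18). By the Nullstellensatz, $J$ has finite codimension if $\mathcal Z$ is finite.

Take $\ell\in\mathcal N$. By (N3), the matrices of functions $\ell(\eta)^k\psi$, $k\ge1$, are linearly dependent. So there is a nonzero polynomial $\chi$ such that all entries of $\chi(\ell(\eta))$ belong to $J$. For $z\in\mathcal Z$, the eigenvalues of $\ell(z)$ are then roots of $\chi$. Hence $\operatorname{tr}(\ell(z)^2)$ takes finitely many values on $\mathcal Z$.

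By (N2), the same conclusion applies to $\ell+\ell_\alpha$, where $\ell_\alpha=\partial\ell/\partial\eta_\alpha$. Subtracting, we see that $\operatorname{tr}(\ell_\alpha\ell(z))$ takes finitely many values on $\mathcal Z$. These traces determine $\ell(z)-\ell(0)=\sum_\alpha z_\alpha\ell_\alpha$, because the trace form is positive definite on the real span of the $\ell_\alpha$.

Thus each $\ell$ takes finitely many values on $\mathcal Z$. By (N1), so does each coordinate $z_\alpha$. Therefore $\mathcal Z$ is finite, and Theorem 2 is proved. ∎

### II.3. Polynomial Drift

We turn to Theorem 1. Section II.1, with $\psi=1$, $q=0$ and $c=0$, gives a universal closure for every cascade in the variational case. It also gives one for every affine drift in the KSP case. Clearly (b) implies (a).

Assume (a), in either case. Then (23) holds. The function $\phi=\log\psi$ is a polynomial, since its gradient is one, and it satisfies
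$$\tfrac12\Delta\phi+\tfrac12|\nabla\phi|^2+f_0\cdot\nabla\phi+q(w)+c\cdot y=U. \tag{24}$$
If $\phi$ had degree $k\ge4$, the terms of degree $2k-2$ in $|\nabla\phi|^2$ could not be cancelled. So $k\le3$.

Let $\phi_3$ be the cubic part of $\phi$, and let $Q(w)$ be the quadratic part of $b$. The quartic terms of (24) give
$$|\nabla\phi_3|^2=-2\,Q(w)\cdot\nabla_y\phi_3,$$
whence $|\nabla\phi_3|\le2|Q(w)|$. The polynomial $\nabla\phi_3$ is therefore independent of $y$. By symmetry of second derivatives $\nabla_y\phi_3$ is constant, and by homogeneity it is zero. The displayed identity now gives $\phi_3=0$.

Thus $\phi$ has a constant Hessian, with blocks $G_{ww},G_{wy},G_{yy}$. The terms of (24) that are quadratic in $w$ and linear in $y$ give $G_{yy}Q(w)=0$. So $Q$ takes its values in $K'=\ker G_{yy}$. The terms quadratic in $y$ alone give
$$\tfrac12|G_{wy}y|^2+\tfrac12|G_{yy}y|^2+By\cdot G_{yy}y=U(0,y). \tag{25}$$
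On $K'$ the left side is nonnegative.

In the KSP case the right side is negative definite. Hence $K'=0$ and $Q=0$, and $f$ is affine.

In the variational case, (25) gives $G_{wy}K'=0$. Polarizing (25) between $y\in K'$ and an arbitrary $y'$ then gives $By\cdot G_{yy}y'=0$, so that $BK'\subset K'$. The linear part of $f=f_0+\nabla\phi$ acts on $K'$ as $B$, and therefore preserves $K'$. The quadratic part $Q(w)$ takes values in $K'$ and is unchanged by translations along $K'$. So $f$ is a cascade, and Theorem 1 is proved. ∎

### II.4. Examples

*Energy-conserving nonlinearities.* Let $f$ have degree two, and suppose that its quadratic part satisfies $x^\top\Sigma Q(x)=0$ for some positive definite $\Sigma$. Then $x^\top\Sigma f\le C(1+|x|^2)$, and (H) follows from the usual energy estimates.

If $f$ were a cascade, replacing $x$ by $x+k$ with $k\in K$ would give $k^\top\Sigma Q(x)=0$. The choice $k=Q(x)$ would then force $Q=0$. So no such system with $Q\ne0$ has an exact closure, for any admissible initial law. With nondegenerate additive noise, this covers the Lorenz models and every Galerkin truncation of the Navier–Stokes equations that retains a nonlinear term. The double-well drift $x-x^3$ is excluded by its degree.

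*A cascade.* For system (4) and small $h$, the solution of (19) is proportional to $\exp(\alpha w+\beta w^2+\theta y)$. Let $m_1,m_2,m_3$ be the weighted means of $w,w^2,y$. The familiar Riccati form of the closure is
$$\begin{aligned}
\dot m_1&=(2\beta-1)m_1+\alpha,&\dot\alpha&=(1-2\beta)\alpha-h_w,\\
\dot m_2&=2(2\beta-1)m_2+2\alpha m_1+1,&\dot\beta&=2\beta-2\beta^2-\theta,\\
\dot m_3&=m_2-m_3+\theta,&\dot\theta&=\theta-h_y.
\end{aligned}$$
These are the equations of the double exponential *Ansatz* of [1] for the moment functions $(w,w^2,y)$. By Theorem 1, the KSP smoother of the same system, with both variables observed, has no exact closure of any order.

*Non-polynomial drifts.* When there are no $y$-variables, the condition on $\psi$ in Theorem 2 is empty, and (7) describes the drifts of Beneš–Yau type. The theorem also allows systems with non-constant curl in which the two groups of variables act on each other.

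For instance, take $f_0=(-w,\ 4w^2-\frac12)$, with $q=0$ and $c=0$. Then $\psi=1+e^{-y-w^2}$ satisfies $\mathcal L_c\psi=0$, and $\nu=2$. The resulting drift is
$$f=\big(-w-2w\sigma,\ \ 4w^2-\tfrac12-\sigma\big),\qquad\sigma=\frac1{1+e^{y+w^2}}.$$
It satisfies (H), because $wf_w\le-w^2$ and $|f_y|\le4w^2+2$. It therefore has a universal exact closure.

## III. Conclusion

For polynomial systems with additive nondegenerate noise that satisfy (H), we have found exactly what is gained in solvability by passing from the fully observed optimal smoother to the variational estimator. The first closes only for affine drift, while the second closes for all cascades. For every other polynomial drift in this class, a closure of the form (3) is inexact, however its trial functions are chosen.

The results have some limits. For a non-polynomial drift and one prescribed initial law, we have proved only that (7) is necessary. We have treated the effective action of the whole state, so the negative results do not apply as they stand to the action of a few observed variables. Degenerate or state-dependent noise is not covered, and Step 1 of the normal form would have to be replaced in those settings.

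## A. Appendices

### Appendix 1: Simulation of Brackets by Linear Functionals

We prove Lemma 1. The first part is a version of the maximal-rank argument of geometric control theory [18].

By linearity, we may assume that each $g_i$ is a single bracket (8). Let $j_i$ be its number of letters, and let $n=\max_ij_i$. Consider formal series in noncommuting letters $\mathsf L,\mathsf x_1,\dots,\mathsf x_d$, and let $\mathsf g_i$ be the corresponding bracket of these letters. For a step function $\gamma$ on an interval $[0,\tau]$, define $S_\gamma$ by
$$S_\gamma'(s)=S_\gamma(s)\,(\mathsf L+\gamma(s)\cdot\mathsf x),\qquad S_\gamma(0)=1.$$
The derivative of $S_\gamma(\tau)$ in the direction of a step function $a$ is
$$\partial_aS_\gamma(\tau)=G(a)\,S_\gamma(\tau),\qquad G(a)=\int_0^\tau S_\gamma(s)\,(a(s)\cdot\mathsf x)\,S_\gamma(s)^{-1}ds. \tag{26}$$

Work for the moment modulo words of length greater than $n$, so that the algebra is finite-dimensional. The range of $G$ is
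$$\mathcal V(\gamma)=\operatorname{span}\{S_\gamma(s)\,\mathsf x_i\,S_\gamma(s)^{-1}:0\le s\le\tau,\ 1\le i\le d\},$$
since a linear functional annihilating that range annihilates each of these continuous curves. Let $\mathcal V$ be the sum of the $\mathcal V(\gamma)$ over all $\tau$ and all $\gamma$ with $\|\gamma\|\le\delta/2$. For a concatenation $\gamma\gamma'$,
$$\mathcal V(\gamma\gamma')=\mathcal V(\gamma)+S_\gamma(\tau)\,\mathcal V(\gamma')\,S_\gamma(\tau)^{-1}. \tag{27}$$
So $\mathcal V$ is invariant under conjugation by every $S_\gamma(\tau)$. Taking $\gamma$ constant and differentiating at $\tau=0$ shows that $\mathcal V$ is invariant under $\operatorname{ad}\mathsf L$ and $\operatorname{ad}\mathsf x_i$. It therefore contains every $\mathsf g_i$.

Now fix $\gamma$, and with it $\tau$, so that $\dim\mathcal V(\gamma)$ is maximal. By (27), $S_\gamma(\tau)\mathcal VS_\gamma(\tau)^{-1}\subset\mathcal V(\gamma)$, and comparing dimensions gives $\mathcal V(\gamma)=\mathcal V$. Choose step functions $a_i$ with $G(a_i)=\mathsf g_i$. Returning to the untruncated series, (26) gives
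$$\partial_{a_i}S_\gamma(\tau)=\mathsf g_i+(\text{words of length}>j_i). \tag{28}$$

We next pass from series to expectations. Let $\tilde\gamma$ be a complex step function on $[0,2\tau]$ with $\|\tilde\gamma\|\le\delta$. Use the control $\tilde\gamma((t-t_0)/\epsilon)$ in the window, and zero outside it. For $\varphi\in\mathcal O$, Itô's formula gives
$$E[Z_t\varphi(X(t))]=\rho(\varphi)+\int_{t_0}^tE\big[Z_s\,((\mathcal L+h(s)\cdot x)\varphi)(X(s))\big]\,ds.$$
The stochastic integral has mean zero. Indeed, $E|Z_s|^4$ is bounded, because $U\le0$ and $\delta$ is a radius, and all moments of $X(s)$ are bounded by (H).

Iterating this identity yields
$$E[Z_{t_1}]=\rho\big(S^\epsilon_{\tilde\gamma}\mathbf 1\big)+O(\epsilon^{2n+1}), \tag{29}$$
uniformly in $t_0$ and $\tilde\gamma$. Here $S^\epsilon_{\tilde\gamma}$ is the series $S_{\tilde\gamma}(2\tau)$, cut off after words of length $2n$, with $\epsilon\mathcal L$ and $\epsilon x_i$ substituted for the letters.

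Take $\tilde\gamma$ to be the concatenation of $\gamma+\lambda a_i$ and $\gamma+\lambda'a_k$. Its series is the product of the series of the two halves. The error in (29) is holomorphic in $(\lambda,\lambda')$ on a neighbourhood of zero that does not depend on $\epsilon$. By Cauchy's estimates, we may differentiate (29) at zero with the same error bound.

Let $h$ be the control with $\lambda=\lambda'=0$, and set
$$a_i^-(t)=\epsilon^{-j_i}a_i\big((t-t_0)/\epsilon\big),\qquad a_i^+(t)=a_i^-(t-\tau\epsilon).$$
Equation (29) itself gives the first line of (9). Its first derivatives and its mixed second derivative give the other two lines, by (28) and the inequality $j_i+j_k\le2n$. ∎

### Appendix 2: Justification of the Closure Equations

We first need a regularity property of the Feynman–Kac semigroup: $e^{t\mathcal L}$ maps $\mathcal O$ into $\mathcal O$, with bounds that are uniform in $t\le T$ and depend only on the bounds for the initial function.

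A polynomial bound on $e^{t\mathcal L}\varphi$ follows from (H) and $U\le0$. For its derivatives we use the local Schauder estimates [19, Ch. IV]. Consider a parabolic cylinder of unit size on which sufficiently many derivatives of the coefficients are bounded. The estimates bound the derivatives of a solution, on a smaller cylinder, by its supremum together with finitely many derivatives of the initial data if the cylinder meets $t=0$.

Apply this after rescaling a cylinder of radius $(1+|x|)^{-m}$ about $x$. Since $f,U\in\mathcal O$, the rescaled coefficients satisfy the required bounds when $m$ is large enough, depending on the order of the derivative. Undoing the scaling costs only a power of $1+|x|$. This proves the regularity property.

Now replace $h$ by $\epsilon h$, and regard $Z_t$ and $\mathcal A_t$ as formal power series in $\epsilon$. The coefficients of $\mathcal A_t$ are
$$\mathcal A_t^{(0)}=e^{(T-t)\mathcal L}\mathbf 1,\qquad \mathcal A_t^{(k)}=\int_t^Te^{(s-t)\mathcal L}\big((h(s)\cdot x)\,\mathcal A_s^{(k-1)}\big)\,ds.$$
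They lie in $\mathcal O$, uniformly in $t$. All moments of $X$ are finite, so Itô's formula justifies (20) coefficient by coefficient. It also shows that a solution of $(\partial_t+\mathcal L)\varphi=0$ with these bounds and zero final value vanishes. By induction on $k$, this gives the uniqueness used in Section II.1.

Let $m(t)$ be the vector of the unnormalized quantities $E[Z_t(\hat g\mathcal A_t)(X(t))]$ that occur in (22). Since $\theta$ is linear in $\epsilon$, we have, as formal series,
$$\dot m=(M_0+\epsilon M_1(t))\,m,$$
with $M_0$ constant and $M_1$ piecewise continuous. The components of $m(T)$ are the Taylor series of the functions $E[Z_T(\hat g\mathbf 1)(X(T))]$. If $\|h\|<\delta$, these functions are holomorphic for $|\epsilon|<2$, by the Cauchy–Schwarz inequality and the definition of a radius.

The fundamental matrix of the linear system is entire in $\epsilon$. Hence the series $m(t)$ converges at $\epsilon=1$ to a true solution. By the Markov property, the series for $g=x_i$ is the Taylor series of $E[Z_TX_i(t)]$. Dividing by the constant $E[Z_T]$, we obtain a solution of (21)–(22) whose output is $x[t;h]$, as required. ∎
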